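# A Derivative-Free Method with Polylogarithmic Evaluation Complexity for Sparse Additive Pseudomonotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for pseudomonotone equations are intended for large systems, and their test problems are usually sparse sums of functions of one variable. We show that such systems can be solved with polylogarithmically many evaluations. Let the map be $L$-Lipschitz and pseudomonotone on $\mathbb R^n$, with a known sparsity pattern of bounded degree, and let each equation be a sum of unknown functions of one variable. If a solution in the convex constraint set lies within distance $R$ of a feasible starting point, a deterministic method finds a feasible point with residual at most $\varepsilon<LR$ from $O(\log^3(2nLR/\varepsilon))$ exact evaluations. No differentiability, strong monotonicity, error bound or monotonicity of the individual terms is assumed. The proof rests on two results. First, a damped interpolation step halves the gap of a monotone additive problem, up to a prescribed tolerance. Second, every Lipschitz pseudomonotone map on $\mathbb R^n$ with a pattern of bounded degree, additive or not, becomes monotone after a linear term in boundedly many variables is added. For monotone additive systems, compressive sensing removes the need to know the pattern. The bounds count evaluations only, and the method is not matrix-free.

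**Keywords:** nonlinear equations; pseudomonotone map; derivative-free method; sparsity; evaluation complexity; compressive sensing

**MSC:** 65H10; 47H05; 90C56; 90C60

## 1. Introduction

We study the system

$$\Omega(x)=0,\qquad x\in E, \tag{1}$$

where $E\subset\mathbb R^n$ is closed and convex and $\Omega=(\omega_1,\dots,\omega_n)$ is available only through its values. An *$\varepsilon$-solution* is a point $x\in E$ with $\|\Omega(x)\|\le\varepsilon$. We write $L$ for a Lipschitz constant of $\Omega$ and $R$ for a bound on the distance from the starting point to a solution.

The hyperplane projection method of Solodov and Svaiter [1] has given rise to many derivative-free algorithms for (1). Sulaiman et al. [2] combine it with a conjugate gradient direction and prove that $\liminf\|\Omega(x_k)\|=0$ when monotonicity is weakened to pseudomonotonicity. Their experiments have up to $10^5$ unknowns. Eleven of their thirteen test problems are at most tridiagonal and have the *additive* form

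$$\omega_i(x)=\sum_{j}\omega_{ij}(x_j),\qquad i=1,\dots,n. \tag{2}$$

This raises two questions. How much more general is pseudomonotonicity than monotonicity on a large sparse system? How few evaluations suffice for a sparse system of the form (2)?

The general complexity bounds are polynomial either in $1/\varepsilon$ or in $n$. For $E=\mathbb R^n$, extragradient methods use $O(L^2R^2/\varepsilon^2)$ evaluations under pseudomonotonicity [3], and anchored methods use $O(LR/\varepsilon)$ under monotonicity [4]. Higher derivatives lower the exponent but leave a power of $1/\varepsilon$ [5]. Cutting-plane methods are logarithmic in $1/\varepsilon$ and polynomial in $n$ [6,7].

Sparsity has long been used to estimate Jacobians from few evaluations [8]. The work closest to ours concerns convex minimization. Meyer [9], Hochbaum and Shanthikumar [10] and Chubanov [11] solve separable convex programs through sequences of linear or piecewise linear problems. Dong et al. [12] minimize a sum of convex terms of total dimension $m$ with $O(m\log(m/\varepsilon))$ calls to terms chosen one at a time. These methods need an objective function whose terms are convex. System (2) generally has no objective function. Even when it is monotone, it need not split into monotone parts with one nonlinearity each (Example 1).

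The contributions of this paper are as follows. Here $\Delta$ bounds the degree of the sparsity pattern, $\Lambda=\log(2LR/\varepsilon)$, and $\Omega$ is Lipschitz on $\mathbb R^n$.

- An additive system that is pseudomonotone on $\mathbb R^n$, has a known pattern and has a solution in $E$ is solved with $O(\Delta^5\Lambda^2(\Lambda+\log n))$ evaluations (Theorem 3). To our knowledge, no bound polylogarithmic in both $n$ and $1/\varepsilon$ was known, even for monotone systems of the form (2).
- For monotone additive problems, the gap is halved at each iteration, up to a prescribed tolerance, whatever the dimension and the conditioning (Theorem 1).
- A map that is pseudomonotone on $\mathbb R^n$, additive or not, differs from a monotone map by a linear term in at most $\Delta^3+1$ variables. If no equation vanishes identically, adding $O(\Delta^3L/n)$ times the identity also makes it monotone (Theorem 2). The order $1/n$ is sharp.
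- For monotone additive systems with at most $s$ terms per equation, the pattern need not be known (Theorem 4).

The third result builds on the theorem of Debreu and Koopmans [13] on additively decomposed quasiconvex functions and on its operator version by Crouzeix and Hassouni [14]. Those works treat uncoupled blocks, whereas our systems are coupled.

Section 2 describes the method and Section 3 analyzes it. Section 4 gives examples, Section 5 treats unknown patterns, and Section 6 concludes.

## 2. Motivation and Proposed Method

A *pattern* of $\Omega$ is an undirected graph on $\{1,\dots,n\}$ such that $\omega_i$ depends only on $x_i$ and on the variables adjacent to $i$. Let $N_r(i)$ be the set of vertices at distance at most $r$ from $i$. If all degrees are at most $\Delta\ge1$, then $|N_2(i)|\le\Delta^2+1$ and $|N_3(i)|\le\Delta^3+1$. For an index set $S$, let $\Pi_S$ be the orthogonal projector onto the coordinate subspace $\mathbb R^S$. The projection onto $E$ is denoted by $P_E$.

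An additive map can be written as

$$\Omega(x)=\Omega(0)+\sum_j\gamma_j(x_j),\qquad \gamma_j(t)=\Omega(te_j)-\Omega(0)\in\mathbb R^n.$$

A *sweep* at $t\in\mathbb R^n$ returns the $n$ vectors $\gamma_j(t_j)$. As in [8], color the pattern with $\Delta^2+1$ colors so that vertices at distance at most two receive different colors. Curves $\gamma_j$ of the same color have disjoint supports. Hence, once $\Omega(0)$ is known, a sweep costs at most $\Delta^2+1$ evaluations.

A backtracking line search samples the map at geometrically spaced points and uses one of them. Our inner method takes such samples of every curve and interpolates all of them. It applies to a map

$$T(x)=G(x)+F(x),\qquad F(x)=\sum_j\gamma_j(x_j), \tag{3}$$

on a compact convex set $X$ of diameter at most $D$. Here $G$ is known, continuous and monotone, while $F$ is monotone and $K$-Lipschitz on $\mathbb R^n$ and is accessed through sweeps. Progress is measured by the gap

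$$g_T(x)=\max_{u\in X}\langle T(u),x-u\rangle,$$

which is convex and nonnegative on $X$.

---

**Algorithm 1:** Inner method for monotone additive problems.

**Input:** $x_0\in X$ and $0<\tau\le D$. Set $\eta=1/27$, $\ell=\lceil\log_{1+\eta}(D/\tau)\rceil$, $\delta=KD\tau\sqrt n$ and $k=0$.

**Step 1:** With $\mathbf 1=(1,\dots,1)$, perform the $2\ell+3$ sweeps at $x_k$ and at $x_k\pm\tau(1+\eta)^l\mathbf 1$, $l=0,\dots,\ell$.

**Step 2:** Let $\tilde\gamma_j$ be the piecewise linear interpolant of these values of $\gamma_j$. Put $\tilde T(x)=G(x)+\sum_j\tilde\gamma_j(x_j)$.

**Step 3:** Find $z_k\in X$ with $g_{\tilde T}(z_k)\le\delta$.

**Step 4:** Set $x_{k+1}=x_k+\frac89(z_k-x_k)$, increase $k$ by one and return to Step 1.

---

Lemma 2 below shows that $\tilde T$ is monotone on $X$. Its variational inequality therefore has a solution, and that solution has gap zero. Step 3 involves known data only and can be carried out, for instance, by the method of [6].

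The outer method reduces (1) to problems of the form (3). It applies the separating hyperplanes of [1] within a small coordinate subspace, where cuts through the centroid are affordable. Strictly separating cuts are used in the full space in [7]. We scale the variables and the map so that $L=R=1$.

---

**Algorithm 2:** Outer method for problem (1).

**Input:** $0<\varepsilon<1$. Set $\mu=\varepsilon^2/200$ and $k=0$.

**Step 1:** If $\Omega(0)=0$, return $0$. If $\Omega$ is known to be monotone, put $S=\emptyset$. Otherwise choose $i$ with $\omega_i(0)\ne0$ and put $S=N_3(i)$. Let $C_0$ be the ball of radius $2$ about the origin of $\mathbb R^S$.

**Step 2:** Let $c$ be the centroid of $C_k$. Find $x$ with $\|T_c(x)\|\le\mu$, where

$$T_c(x)=\Omega(x)+2(\Pi_Sx-c)+(x-P_Ex)+\mu x. \tag{4}$$

**Step 3:** If $\|\Omega(P_Ex)\|\le\varepsilon$, return $P_Ex$.

**Step 4:** Put $d=c-\Pi_Sx$ and $C_{k+1}=\{\xi\in C_k:\langle d,c-\xi\rangle\ge0\}$. Increase $k$ by one and return to Step 2.

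---

## 3. Convergence Analysis

**Assumption 1.**

*(A1) $\Omega$ is pseudomonotone on $\mathbb R^n$: if $\langle\Omega(y),x-y\rangle\ge0$, then $\langle\Omega(x),x-y\rangle\ge0$.*

*(A2) $\Omega$ is $L$-Lipschitz on $\mathbb R^n$.*

*(A3) $0\in E$, and (1) has a solution $x^*$ with $\|x^*\|\le R$.*

*(A4) A pattern of $\Omega$ with degrees at most $\Delta$ is known.*

*(A5) $\Omega$ has the form (2).*

The constants $L$ and $R$ are known, and evaluations are exact. Condition (A1) is the standard definition. Formula (13) of [2] prints the converse implication, but the proofs there use (A1).

We begin with the inner method, in the setting of (3). Let $\Sigma_j$ be the closed convex hull of the derivatives $\gamma_j'(t)$, taken at the points where they exist. Call a curve $\alpha$, defined on an interval, *admissible for $j$* if

$$\alpha(t)-\alpha(t')\in(t-t')\Sigma_j\qquad\text{for all }t,t'.$$

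The curve $\gamma_j$ is admissible because it is the integral of its derivative. Since $\Sigma_j$ is convex, it remains admissible when some of its arcs are replaced by chords.

**Lemma 1.** *Let $\alpha_j$ and $\beta_j$ be admissible for $j=1,\dots,n$. Suppose that, for every $j$, they agree at some point of the closed interval between $u_j$ and $w_j$. Then*

$$\Big\langle\sum_j\alpha_j(u_j)-\sum_j\beta_j(w_j),\,u-w\Big\rangle\ge0.$$

**Proof of Lemma 1.** Choose $t_1,\dots,t_n$ independently so that each $\gamma_j'(t_j)$ exists. Then $F$ is differentiable at $(t_1,\dots,t_n)$, and its Jacobian has these derivatives as columns. Monotonicity gives

$$\Big\langle\sum_jv_j\sigma_j,\,v\Big\rangle\ge0\qquad\text{for all }v\in\mathbb R^n \tag{5}$$

with $\sigma_j=\gamma_j'(t_j)$. The left side is affine in each $\sigma_j$, so (5) holds for all choices $\sigma_j\in\Sigma_j$.

If $\alpha_j(a)=\beta_j(a)$ with $a$ between $u_j$ and $w_j$, then

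$$\alpha_j(u_j)-\beta_j(w_j)\in(u_j-a)\Sigma_j+(a-w_j)\Sigma_j=(u_j-w_j)\Sigma_j.$$

Now apply (5) with $v=u-w$. □

Fix an iteration of Algorithm 1 and translate the variables so that $x_k=0$. Let $\gamma_j^\circ$ equal $\tilde\gamma_j$ on $[-\tau,\tau]$ and $\gamma_j$ elsewhere. For $A\subset\{1,\dots,n\}$, define

$$T_A(u)=G(u)+\sum_{j\in A}\tilde\gamma_j(u_j)+\sum_{j\notin A}\gamma_j^\circ(u_j).$$

The full index set gives $\tilde T$, and we write $T^\circ$ for $T_\emptyset$. The next lemma shows that these different maps are monotone with respect to one another on pairs of points that the mesh separates.

**Lemma 2.** *We have $|g_{T^\circ}-g_T|\le\delta$ on $X$. Moreover, let $u,w\in X$ satisfy*

$$|u_j-w_j|\ge\eta\min\{|u_j|,|w_j|\}$$

*for every $j$ that belongs to exactly one of the sets $A$ and $B$. Then*

$$\langle T_A(u)-T_B(w),u-w\rangle\ge0. \tag{6}$$

**Proof of Lemma 2.** By additivity, $\sum_j\gamma_j^\circ(u_j)$ is a convex combination of values $F(u')$ with $|u'_j-u_j|\le\tau$ for all $j$. Hence $\|T^\circ(u)-T(u)\|\le K\tau\sqrt n$, which proves the first claim.

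The curves $\gamma_j^\circ$ and $\tilde\gamma_j$ are admissible. They agree on $[-\tau,\tau]$ and at all interpolation nodes. Let $j$ belong to exactly one of $A$ and $B$. If the interval between $u_j$ and $w_j$ misses $[-\tau,\tau]$, its endpoints have the same sign, have absolute values in $(\tau,D]$, and have ratio at least $1+\eta$. It therefore contains a node. For every other $j$, the two curves being compared are identical. Lemma 1 and the monotonicity of $G$ give (6). □

**Theorem 1.** *For a map of the form (3), with $F$ and $G$ as specified there, Algorithm 1 satisfies*

$$g_T(x_{k+1})\le\tfrac12g_T(x_k)+6\delta.$$

*Consequently, $g_T(x_k)\le2^{-k}g_T(x_0)+12\delta$.*

**Proof of Theorem 1.** Keep the normalization $x_k=0$, and write $z=z_k$, $\tilde g=g_{\tilde T}$ and $g^\circ=g_{T^\circ}$. All auxiliary points below are convex combinations of points of $X$.

We first bound the gap of the model at $x_k$. For $u\in X$, the points $u$ and $u'=u/(1+\eta)$ satisfy the condition of Lemma 2 in every coordinate. Thus

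$$\langle\tilde T(u),u\rangle\ge\langle T^\circ(u'),u\rangle=(1+\eta)\langle T^\circ(u'),u'\rangle\ge-(1+\eta)g^\circ(0),$$

and hence

$$\tilde g(0)\le(1+\eta)g^\circ(0). \tag{7}$$

Next we bound the true gap at $x_{k+1}=\frac89z$, which is the midpoint of $a=\frac79z$ and $z$. Fix $u\in X$ and put

$$v=u-x_{k+1},\qquad p=x_{k+1}+\tfrac12v,\qquad A=\{j:\tfrac12|v_j|\ge\eta|p_j|\}.$$

Since $u-p=v/2$, Lemma 2 gives

$$\langle T^\circ(u),v\rangle\ge\langle T_A(p),v\rangle. \tag{8}$$

The coordinates outside $A$ may move too little along $v$ to cross a node. We separate them by moving from $p$ toward $a$ and toward $z$. For $j\notin A$ we have $|p_j|\le\frac89|z_j|+\eta|p_j|$, so $|p_j|\le|z_j|$. Let $b\in\{a,z\}$ and $q=(p+b)/2$. Then, for $j\notin A$,

$$|p_j-q_j|=\tfrac12\big|\tfrac12v_j\pm\tfrac19z_j\big|\ge\tfrac12\big(\tfrac19-\eta\big)|p_j|=\eta|p_j|.$$

Lemma 2 therefore applies to $T_A(p)$ and $\tilde T(q)$. As $p-q=q-b$, it yields

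$$\langle T_A(p),p-b\rangle=2\langle T_A(p),p-q\rangle\ge2\langle\tilde T(q),q-b\rangle\ge-2\tilde g(b). \tag{9}$$

Now $v=(p-a)+(p-z)$. Add the two instances of (9), use (8), and maximize over $u$. By the convexity and nonnegativity of $\tilde g$,

$$g^\circ(x_{k+1})\le2\tilde g(a)+2\tilde g(z)\le\tfrac49\tilde g(0)+4\tilde g(z).$$

Combining this with (7), the bound $\tilde g(z)\le\delta$ and the first claim of Lemma 2, we obtain

$$g_T(x_{k+1})\le\tfrac{112}{243}\big(g_T(x_k)+\delta\big)+5\delta\le\tfrac12g_T(x_k)+6\delta.$$

The last statement follows by induction. □

We now turn to pseudomonotonicity. Additivity is not needed again until Theorem 3. Sparsity produces planes on which the system is uncoupled, and on these planes we can use the argument that underlies [13,14].

**Lemma 3.** *Suppose that (A1), (A2) and (A4) hold and that $\omega_i\not\equiv0$. If $p$ vanishes on $N_2(i)$, then $f(t)=\langle\Omega(x+tp),p\rangle$ is nondecreasing for every $x$.*

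**Proof of Lemma 3.** No equation indexed by the support of $p$ involves a variable in $N_1(i)$. We can therefore change these coordinates of $x$ without changing $f$, and so arrange that $\omega_i(x)\ne0$.

Put $w=\operatorname{sign}(\omega_i(x))e_i$ and $h(s)=\langle\Omega(x+sw),w\rangle$. For all $s$ and $t$,

$$\langle\Omega(x+tp+sw),p\rangle=f(t),\qquad\langle\Omega(x+tp+sw),w\rangle=h(s).$$

We have $h(0)>0$. If $h(s)\le0$ for some $s>0$, then (A1) would give $h(0)\le0$. Hence $h>0$ on $[0,\infty)$.

Choose $t$ and $s>0$ at which $f'$ and $h'$ exist, and put $\beta=f(t)/h(s)$. The direction $p-\beta w$ is orthogonal to $\Omega(x+tp+sw)$. By (A1),

$$f(t+r)-\beta h(s-\beta r)\ge0\qquad\text{for }r>0,$$

with equality at $r=0$. Differentiating at $r=0$ gives

$$f'(t)+f(t)^2\,\frac{h'(s)}{h(s)^2}\ge0.$$

Average this inequality over $s\in[0,M]$. Since $\int_0^Mh'/h^2\,ds=1/h(0)-1/h(M)\le1/h(0)$, we find

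$$f'(t)\ge-\frac{f(t)^2}{Mh(0)}.$$

Letting $M\to\infty$ shows that the Lipschitz function $f$ has a nonnegative derivative almost everywhere. □

**Theorem 2.** *Suppose that (A1), (A2) and (A4) hold.*

*(i) If $\omega_i\not\equiv0$, then $\Omega+2L\,\Pi_{N_3(i)}$ is monotone on $\mathbb R^n$.*

*(ii) If no $\omega_i$ vanishes identically, then $\Omega+\dfrac{2L(\Delta^3+1)}{n}\,I$ is monotone on $\mathbb R^n$.*

**Proof of Theorem 2.** Put $S=N_3(i)$, and let $J$ be the Jacobian of $\Omega$ at a point of differentiability. Given $v$, obtain $p$ from $v$ by setting the coordinates in $N_2(i)$ to zero. Lemma 3 gives $p^TJp\ge0$.

The difference $v^TJv-p^TJp$ is the sum of the terms $J_{ab}v_av_b$ in which $a$ or $b$ lies in $N_2(i)$. Such a term vanishes unless both indices lie in $S$. Therefore

$$v^TJv\ge(\Pi_Sv)^TJ(\Pi_Sv)-(\Pi_Sp)^TJ(\Pi_Sp)\ge-2L\|\Pi_Sv\|^2.$$

So the Jacobian of the Lipschitz map $\Omega+2L\Pi_S$ has a nonnegative quadratic form almost everywhere. Its mollifications are monotone, and (i) follows in the limit.

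For (ii), average the maps in (i) over $i$. Each coordinate belongs to at most $\Delta^3+1$ of the sets $N_3(i)$. □

Part (ii) has a consequence for methods with low storage, without additivity.

**Corollary 1.** *Suppose that (A1)–(A4) hold, that $E=\mathbb R^n$ and that no $\omega_i$ vanishes identically. Let $\kappa=LR/\varepsilon>1$ and $n\ge8(\Delta^3+1)\kappa$. Then an $\varepsilon$-solution can be found with $O(\kappa\log(2\kappa))$ evaluations and $O(n)$ storage.*

**Proof of Corollary 1.** Put $\lambda=\varepsilon/(2R)$. By Theorem 2(ii), the map $\Omega+\lambda I$ is $\lambda/2$-strongly monotone. By (A1), its zero $\bar x$ satisfies $\langle\bar x,\bar x-x^*\rangle\le0$. Hence $\|\bar x\|\le R$ and $\|\Omega(\bar x)\|\le\varepsilon/2$.

On a strongly monotone Lipschitz map, the extragradient method halves the distance to the zero within a number of steps proportional to the condition number [15]. That number is $O(\kappa)$ here. It suffices to reach distance $\varepsilon/(2L)$. □

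The next lemma reduces any system satisfying (A1)–(A4) to a few strongly monotone ones.

**Lemma 4.** *Suppose that (A1)–(A4) hold with $L=R=1$. Then each map $T_c$ in Algorithm 2 is $\mu$-strongly monotone, and the algorithm returns an $\varepsilon$-solution after at most $1+3|S|\ln(20/\varepsilon)$ executions of Step 2. If $\Omega$ is monotone and $S=\emptyset$, then (A4) is not needed.*

**Proof of Lemma 4.** The map $\Omega+2\Pi_S$ is monotone by Theorem 2(i), or by hypothesis if $S=\emptyset$. The map $I-P_E$ is also monotone. This proves the first claim.

Let $x$ be the point found in Step 2. Put

$$d=c-\Pi_Sx,\qquad\rho=\|x-P_Ex\|,\qquad\nu=\|x\|,\qquad W=\|d\|^2+\tfrac12\rho^2+\tfrac14\mu\nu^2.$$

By (4),

$$\Omega(x)=T_c(x)+2d-(x-P_Ex)-\mu x. \tag{10}$$

Condition (A1) gives $\langle\Omega(x),x-x^*\rangle\ge0$. Since $x^*\in E$, we also have $\langle x-P_Ex,x-x^*\rangle\ge\rho^2$. Taking the inner product of (10) with $x-x^*$, we obtain

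$$2\langle d,x-x^*\rangle\ge\rho^2+\mu(\nu^2-\nu)-\mu(\nu+1)\ge\rho^2+\tfrac12\mu\nu^2-3\mu.$$

It follows that

$$\langle d,c-\Pi_Sx^*\rangle=\|d\|^2+\langle d,x-x^*\rangle\ge W-\tfrac32\mu. \tag{11}$$

On the other hand, (10), (A2) and the Cauchy–Schwarz inequality give

$$\|\Omega(P_Ex)\|\le\mu+2\|d\|+2\rho+\mu\nu\le\mu+4\sqrt W.$$

Suppose that the algorithm does not stop. Then $\sqrt W>\varepsilon/5$, so $W>3\mu$. By (11),

$$\langle d,c-\Pi_Sx^*\rangle\ge\tfrac12W>0,\qquad\tfrac12W\ge\tfrac{\varepsilon}{10}\|d\|.$$

In particular $d\ne0$, which is impossible when $S=\emptyset$.

When $S\ne\emptyset$, these inequalities show that every cut retains the ball of radius $\varepsilon/10$ about $\Pi_Sx^*$ in $\mathbb R^S$. This ball lies in $C_0$. By Grünbaum's theorem [16], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. After $k$ cuts we therefore have

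$$(1-1/e)^k\ge(\varepsilon/20)^{|S|},$$

and hence $k\le3|S|\ln(20/\varepsilon)$. □

We can now prove the main result.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $0<\varepsilon<LR$ and $\Lambda=\log(2LR/\varepsilon)$. Algorithm 2, with Step 2 performed by Algorithm 1, returns an $\varepsilon$-solution of (1) after*

$$O\big(\Delta^5\Lambda^2(\Lambda+\log n)\big)$$

*evaluations of $\Omega$. If $\Omega$ is known to be monotone, then $O(\Delta^2\Lambda(\Lambda+\log n))$ evaluations suffice. The implied constants are absolute.*

**Proof of Theorem 3.** Scale so that $L=R=1$. Write $T_c=G+F$, where

$$F(x)=\Omega(x)-\Omega(0)+2\Pi_Sx,\qquad G(x)=\Omega(0)-2c+(x-P_Ex)+\mu x.$$

The map $F$ is additive, monotone and $3$-Lipschitz, and a sweep of $\Omega$ provides a sweep of $F$. The map $G$ is known, continuous and monotone.

The map $T_c$ is $5$-Lipschitz and $\|T_c(0)\|\le5$. By strong monotonicity, its zero $\bar x$ lies in the ball $X$ of radius $5/\mu$ about the origin. Run Algorithm 1 on $X$ with $x_0=0$, $K=3$ and $D=10/\mu$. Monotonicity gives $g_{T_c}(0)\le25/\mu$.

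For $x\in X$, the test point $u=(x+\bar x)/2$ shows that

$$g_{T_c}(x)\ge\langle T_c(u),u-\bar x\rangle\ge\frac\mu4\|x-\bar x\|^2\ge\frac{\mu}{100}\|T_c(x)\|^2.$$

Choose $\tau$ so that $\delta=\mu^3/2400$, and take $k=\lceil\log_2(5000/\mu^4)\rceil$. Theorem 1 gives $g_{T_c}(x_k)\le\mu^3/100$, and hence $\|T_c(x_k)\|\le\mu$, as Step 2 requires.

Here $k=O(\Lambda)$ and $\ell=O(\Lambda+\log n)$. Thus Step 2 uses $O(\Lambda(\Lambda+\log n))$ sweeps, each costing at most $\Delta^2+1$ evaluations. By Lemma 4, it is executed $O(\Delta^3\Lambda)$ times in general and once in the monotone case. □

**Remark 1.** For monotone additive systems, monotonicity and Lipschitz continuity are needed only on a known compact box $B$ with nonempty interior that contains $0$ and $x^*$. Extend each $\gamma_j$ linearly beyond its interval, using the slope of the chord between the endpoints. This slope lies in $\Sigma_j$, formed on that interval. Both (5) and the bound $L$ on the norm of the Jacobian are preserved under convex combinations in each column. The extension is therefore monotone and $L$-Lipschitz, and Theorem 3 applies to it with $E\cap B$ in place of $E$. This covers, for example, monotone systems with exponential terms.

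## 4. Examples

We report no numerical experiments. The following two examples show the scope of the theorems.

**Example 1.** A monotone additive map need not be a sum of monotone maps with one nonlinearity each. Let

$$F(x)=\frac32\begin{pmatrix}1&1\\1&2\end{pmatrix}x+|x_1|\begin{pmatrix}1\\2\end{pmatrix}+|x_2|\begin{pmatrix}2\\2\end{pmatrix}.$$

In the coordinates $\xi=(v_1+v_2,v_2)$, the quadratic forms of its Jacobians are

$$\tfrac32\|\xi\|^2\pm(\xi_1^2-\xi_2^2)\pm2\xi_1\xi_2\ \ge\ \big(\tfrac32-\sqrt2\big)\|\xi\|^2.$$

Hence $F$ is strongly monotone.

Suppose that $F=F_1+F_2$, where $F_j$ is monotone and consists of the term in $|x_j|$ and a linear map. The quadratic form of that linear map must dominate both signs of a form with eigenvalues $1$ and $-1$. Its trace in the coordinates $\xi$ is therefore at least $2$. But the two traces add up to $3$, a contradiction. This is an instance of the gap in the matrix cube relaxation [17].

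**Example 2.** Assumption 1 does not imply monotonicity, and the order $1/n$ in Theorem 2(ii) is sharp.

Let $H$ be the Laplacian of a connected graph on $n\ge2$ vertices with degrees at most $\Delta$. Let $\lambda$ be the minimum of $1$ and its second smallest eigenvalue. Put $\theta=\lambda/(4n)$ and $U=[1,1+1/(4\Delta+2)]$. Let $\varphi$ be continuous and piecewise linear, with $\varphi(0)=0$, slope $-\theta$ on $U$ and slope $1$ elsewhere. Define

$$\Omega(x)=Hx+(\varphi(x_1),\dots,\varphi(x_n)).$$

This map is additive, is $(2\Delta+1)$-Lipschitz and vanishes at the origin. For $v\ne0$, the function $f(t)=\langle\Omega(x+tv),v\rangle$ is piecewise linear. We check that its slope is positive on every closed piece that contains a zero, which implies (A1).

Write $v=\alpha\mathbf 1+w$ with $w\perp\mathbf 1$. Since $\alpha^2\le2v_i^2+2\|w\|^2$, we have

$$v^THv+v_i^2\ge\frac{\lambda}{2n+1}\|v\|^2>\theta\|v\|^2\qquad\text{for every }i.$$

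The slope is thus positive on each piece along which some coordinate lies outside $U$.

The remaining pieces lie in $U^n$, where $\|\Omega-\mathbf 1\|\le\sqrt n/2$. If $f$ vanishes there, then $|\langle\mathbf 1,v\rangle|\le\sqrt n\|v\|/2$. The slope is then at least $(\frac34\lambda-\theta)\|v\|^2>0$.

Hence $\Omega$ is pseudomonotone. In the interior of $U^n$, its Jacobian has the eigenvector $\mathbf 1$ with eigenvalue $-\theta$. So $\Omega+\beta I$ is monotone only if $\beta\ge\lambda/(4n)$. For cubic expander graphs, $\lambda$ is bounded below by a positive constant.

## 5. Application of Compressive Sensing

For monotone systems, the pattern was used only to perform sweeps. Sparse recovery can do this without the pattern. It has been used to build sparse models in derivative-free minimization in [18].

We need the following fact [19,20]. For $n\ge2$ and $1\le s\le n$, there is a matrix $Q$ with entries $\pm1$ and $O(s\log n)$ rows such that every $s$-sparse vector $w\in\mathbb R^n$ is the unique minimizer of $\|w'\|_1$ subject to $Qw'=Qw$.

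**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon<LR$. Let $\Omega$ be monotone on $\mathbb R^n$ and satisfy (A2), (A3) and (A5). Suppose that each equation involves at most $s$ variables, where $s$ is known but the variables are not. Then a deterministic method finds an $\varepsilon$-solution with*

$$O\big(s\log n\cdot\Lambda(\Lambda+\log n)\big)$$

*evaluations. A variable may occur in any number of equations.*

**Proof of Theorem 4.** A sweep at $t$ asks for the $s$-sparse vectors

$$w_i=\big(\omega_{ij}(t_j)-\omega_{ij}(0)\big)_{j=1}^n,\qquad i=1,\dots,n.$$

For $\sigma\in\{0,1\}^n$, additivity gives

$$\omega_i(\sigma_1t_1,\dots,\sigma_nt_n)-\omega_i(0)=\langle\sigma,w_i\rangle.$$

Each row of $Q$ is a difference of two such vectors $\sigma$. Hence $O(s\log n)$ evaluations give $Qw_i$ for all $i$ at once, and $\ell_1$ minimization recovers every $w_i$. The proof of Theorem 3, with $S=\emptyset$, uses $O(\Lambda(\Lambda+\log n))$ sweeps. □

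## 6. Conclusions

For Lipschitz maps on $\mathbb R^n$ with a pattern of bounded degree, pseudomonotonicity implies monotonicity up to a linear term in boundedly many variables. If the equations are also additive and the pattern is known, a solvable convex constrained system can be solved with a number of evaluations that is polylogarithmic in both $n$ and $LR/\varepsilon$.

These savings are paid for in arithmetic, since each inner iteration solves a monotone model problem in $n$ variables. We do not claim that the powers of the logarithms or of $\Delta$ are optimal. Lemma 3 uses an unbounded ray, so the case of maps that are pseudomonotone only on a bounded set is not settled here.
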